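# Smoothed Posteriors: A Sharp Computational Threshold for Sampling from Flat Basins

Claude

*Autonomous unpublished manuscript*

## Abstract

Local-entropy methods such as Entropy-MCMC rest on the premise that Gaussian smoothing turns a multimodal posterior into one that is easy to sample. The convergence theory of Entropy-MCMC covers only strongly convex losses, which have no modes to remove. We determine when the premise holds without convexity. Let $\eta$ be the smoothing variance and $M$ the smoothness of the loss. Consider Bayesian regression with one Fourier neuron and sparse, bounded data, under the promise that the smoothed posterior satisfies a dimension-free log-Sobolev inequality. If $\eta M\le1$, Entropy-MCMC samples it in polynomial time, and so does plain Langevin dynamics followed by added noise. For every fixed $\kappa>1$, sampling it under the constraint $\eta M\le\kappa$ is NP-hard under randomized reductions. For a larger constant value of $\eta M$, hardness persists even when the smoothed posterior is strongly log-concave with condition number $1.01$, and even locating its mode roughly is hard. The proofs combine parity bits that smoothing erases with a log-Sobolev inequality for mixtures of exponentially many product measures.

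## 1 Introduction

Flat basins of a loss $f$ are often associated with good generalization. A standard way to seek them is to replace $-f$ by the local entropy (Baldassi et al., 2016; Chaudhari et al., 2019). This amounts to replacing the posterior $\pi\propto e^{-f}$ by the smoothed posterior $\pi_\eta=\pi*\mathcal N(0,\eta I)$. Li and Zhang (2024) proposed Entropy-MCMC, which couples the parameter to a guiding variable with marginal $\pi_\eta$ and needs no inner loop. Once smoothing has removed the bad modes, the guiding variable is meant to lead the sampler to the good ones. They analyzed strongly convex losses and left the non-log-concave case open.

That case raises a question about every method of this kind. *Suppose that smoothing succeeds, so that $\pi_\eta$ has no bottlenecks, or is even nearly Gaussian. Can it then be sampled efficiently?* Langevin dynamics on $\pi_\eta$ would mix rapidly, but its drift is a high-dimensional integral. The question is whether a coupling, or any other algorithm, can avoid the cost of that integral.

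We show that the answer changes exactly at $\eta M=1$. Our lower bounds concern explicit Bayesian posteriors and algorithms that may read the entire dataset. The contributions are these:

- **At and below the threshold, smoothing is unnecessary.** If $\eta M\le1$, a Poincaré inequality for $\pi_\eta$ transfers to $\pi$. Entropy-MCMC and plain Langevin dynamics are then both efficient (Theorem 1). This direction uses standard tools.
- **Immediately above the threshold, smoothing is insufficient.** For every $\kappa>1$, sampling is NP-hard on instances where $\eta M\le\kappa$ and $\pi_\eta$ has a dimension-free log-Sobolev constant (Theorem 2). This is the main result.
- **Concavity of the local entropy is also insufficient.** With dimension-free smoothness, the local entropy can have condition number arbitrarily close to one and still be NP-hard to maximize, even coarsely (Theorem 3).

## 2 Related Works

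**Smoothing-based Algorithms.** Entropy-SGD (Chaudhari et al., 2019) and Entropy-SGLD (Dziugaite and Roy, 2018) estimate the gradient of the local entropy with an inner chain. The joint law of Entropy-MCMC also underlies the proximal sampler (Lee et al., 2021; Y. Chen et al., 2022). Saremi et al. (2024) and Grenioux et al. (2024) build samplers around log-concavity of a smoothed target, and Yi et al. (2026) study how smoothing enlarges convex regions in optimization. Saremi et al. identify estimation of the smoothed score as a remaining limitation. Theorem 3 shows that log-concavity of the smoothed target does not suffice to overcome it.

**Hardness of Sampling.** Exponential oracle lower bounds are known for smooth multimodal targets (Ge et al., 2018; He and Zhang, 2025). They impose no condition on the target after smoothing at variance of order $1/M$. The closest threshold theorem we know concerns Ising models: sampling is easy when the interaction has spectral width below one (Eldan et al., 2022) and NP-hard above one (Galanis et al., 2024). There the spins are independent given the auxiliary Gaussian field, so the difficulty lies in the landscape of that field. Here the auxiliary variable is promised to mix rapidly, so a different mechanism is needed.

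**Tools.** That Gaussian noise can erase hard periodic structure is familiar from lattice cryptography (Micciancio and Regev, 2007). Song et al. (2021) prove cryptographic hardness of learning periodic neurons. Hiding a bit from a noisier channel in a parity goes back to Wyner (1975). Polymer representations are a standard tool at low temperature (see Z. Chen et al., 2021). H.-B. Chen et al. (2021) prove log-Sobolev inequalities for mixtures with uniformly bounded pairwise $\chi^2$-divergences. We use their change-of-measure inequality, but our divergences can grow exponentially with the dimension.

## 3 Preliminaries

**Local Entropy.** For $\pi\propto e^{-f}$ on $\mathbb R^d$, let
$$
\pi_{\rm joint}(\theta,y)\propto e^{-f(\theta)-|\theta-y|^2/(2\eta)},\qquad \mathcal F(y)=\log\int e^{-f(\theta)-|\theta-y|^2/(2\eta)}\,d\theta .
$$
The guiding variable $y$ has marginal $\pi_\eta\propto e^{\mathcal F}$. We write $\pi^y$ for the law of $\theta$ given $y$. With full gradients, Entropy-MCMC is Langevin Monte Carlo on $\pi_{\rm joint}$.

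**Functional Inequalities.** Let $C_P(\mu)$ and $C_{LS}(\mu)$ be the best constants in
$$
\operatorname{Var}_\mu\phi\le C_P\int|\nabla\phi|^2d\mu,\qquad \operatorname{Ent}_\mu(\phi^2)\le C_{LS}\int|\nabla\phi|^2d\mu .
$$
We have $C_P\le C_{LS}/2$. Both constants tensorize, are subadditive under convolution, and are stable under bounded perturbations of the log-density (Bakry et al., 2014).

**The Model.** The prior is $\mathcal N(0,I_d)$. The data are nonzero inputs $a_j\in\mathbb Q^d$ and responses $b_j\in\mathbb Q^2$, fitted by a single Fourier neuron with squared loss:
$$
f(\theta)=\tfrac12|\theta|^2+\tfrac12\sum_j\big|b_j-(\cos\langle a_j,\theta\rangle,\ \sin\langle a_j,\theta\rangle)\big|^2. \tag{1}
$$
Up to a constant, these are exactly the losses $\frac12|\theta|^2+U(\theta)$ with $U$ a *rational trigonometric polynomial*, meaning one with rational frequencies and coefficients.

A dataset is *$H$-bounded* if all numerators and denominators are at most $H$ in absolute value, each input has at most $H$ nonzero coordinates, and each coordinate is nonzero in at most $H$ inputs. Then $\|\nabla^2f\|=O_H(1)$ and $\operatorname{osc}U:=\sup U-\inf U=O_H(d)$.

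**Stable Constraint Systems.** We use the following theorem. It was stated as Hypothesis 1 by Friggstad et al. (2019) and proved by Paradise (2020). We have converted fractions to counts and deleted unused variables.

> There are constants $k\in\mathbb N$ and $s\in(0,1]$ such that every language in NP has a randomized polynomial-time reduction to systems of Boolean constraints on $\{\pm1\}^n$ with the following properties. Each constraint has between $1$ and $k$ variables, and variable $i$ occurs in $k_i\in[1,k]$ constraints. On a no-instance, every assignment violates at least $sn$ constraints. On a yes-instance, with inverse-polynomial probability, the system is *stable*: it has a satisfying assignment $\sigma^*$, and every assignment at Hamming distance $r$ from $\sigma^*$ violates at least $sr$ constraints.

We may assume that each constraint is individually satisfiable, since otherwise we can reject.

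**Polymers.** A polymer system is a countable set of objects $\gamma$ with nonempty supports $S_\gamma\subseteq[n]$ and summable weights $w_\gamma>0$. Write $|\gamma|=|S_\gamma|$, and write $\gamma\ni i$ for $i\in S_\gamma$. Its law is $\nu(\Gamma)\propto\prod_{\gamma\in\Gamma}w_\gamma$ on families $\Gamma$ with disjoint supports. Write $\gamma\sim\Gamma$ if $S_\gamma$ misses all supports in $\Gamma$. In that case $\nu(\Gamma+\gamma)=w_\gamma\nu(\Gamma)$. In particular, $\nu(\gamma\in\Gamma)\le w_\gamma$.

## 4 Hiding Constraints from the Guiding Variable

Section 4.1 encodes a constraint system in a posterior of the form (1). Section 4.2 builds bits that are sharply defined under $\pi$ but nearly invisible under $\pi_\eta$.

### 4.1 From Constraints to a Posterior

Each Boolean variable receives a block $\theta_i=(x_i,z_i)\in\mathbb R^m\times\mathbb R$. The vector $x_i$ stores the bit, and the scalar $z_i$ displays it.

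For the display, fix $\zeta\in(0,s/(16k)]$ and an integer $B\ge\sqrt{320/\zeta}$. Put $g(z)=A\sin(Bz/A)$. Choose the integer $A\ge B^2/\zeta$ so large that the law proportional to $e^{-z^2/2+g(z)}$ is within $\zeta/2$ of $\mathcal N(B,1)$ in total variation. Dominated convergence permits this. Note that $|g|\le A$ and $|g''|\le\zeta$.

The bit is stored by a *carrier* $(m,W,T)$. Here $W$ is a rational trigonometric polynomial on $\mathbb R^m$, and $T:\mathbb R^m\to[-1,1]$ is smooth and $4\pi$-periodic in each coordinate. For $\epsilon\in(0,1/4)$, to be fixed in Lemma 2, set
$$
u_\pm=\epsilon+(1-2\epsilon)\frac{1\pm T}{2},\qquad K=24e^{12A},\qquad R=(3/\epsilon)^ke^{2A},\qquad \rho=\epsilon R^{-6k}.
$$
For each constraint $\alpha$, sum over its satisfying local assignments to define
$$
\psi_\alpha=\sum_{\sigma\models\alpha}\ \prod_{i\in\alpha}u_{\sigma_i}(x_i)\,e^{\sigma_i g(z_i)/k_i}. \tag{2}
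$$
The next lemma converts this factor into data while keeping it a positive sum of products.

**Lemma 1.** *There is a rational trigonometric polynomial $U_\alpha$ in the blocks of $\alpha$ such that $\|\nabla^2(U_\alpha+\log\psi_\alpha)\|\le1$ and*
$$
e^{-U_\alpha}=\psi_\alpha+\sum_l c_{\alpha,l}\prod_{i\in\alpha}h_{\alpha,l,i}(\theta_i),\qquad c_{\alpha,l}>0,\quad\sum_lc_{\alpha,l}\le\rho,\quad1\le h_{\alpha,l,i}\le3. \tag{3}
$$

Our loss is
$$
f(\theta)=\tfrac12|\theta|^2+\sum_iW(x_i)+\sum_\alpha U_\alpha(\theta). \tag{4}
$$
Once the constants and the carrier are fixed, only finitely many polynomials $U_\alpha$ occur, up to renaming blocks. So (4) comes from an $H$-bounded dataset that is computable in polynomial time, with $H$ independent of $n$.

To analyze it, assume that the system is stable. Both $\pi$ and $\pi^y$ are proportional to $\prod_\alpha e^{-U_\alpha}\prod_ip_i(\theta_i)$ for suitable *base laws* $p_i$. For $\pi$, we have $p_i\propto e^{-|\theta_i|^2/2-W(x_i)}$. For $\pi^y$, there is an extra factor $e^{-|\theta_i-y_i|^2/(2\eta)}$. Call the base laws *balanced* if
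$$
p_i(T=1)\ge\tfrac12-\epsilon\quad\text{and}\quad p_i(T=-1)\ge\tfrac12-\epsilon\qquad\text{for all }i.
$$

A *labeling* $\ell$ selects one product term of $e^{-U_\alpha}$ for each $\alpha$. Terms from (2) are *ordinary* and have coefficient $1$. The other terms of (3) are *exceptional*. Let $h_{i,\ell}$ be the product of the selected functions of $\theta_i$, and put
$$
Z_{i,\ell}=\int h_{i,\ell}\,dp_i,\qquad p_{i,\ell}=h_{i,\ell}\,p_i/Z_{i,\ell}.
$$
Then
$$
\epsilon^ke^{-A}\le h_{i,\ell}\le3^ke^A,\qquad R^{-1}\le p_{i,\ell}/p_i\le R. \tag{5}
$$

The *reference labeling* $*$ selects the restriction of $\sigma^*$ in every constraint. A polymer is a labeling $\gamma$ whose non-reference constraints form a nonempty set that is connected through shared variables. Its support consists of the variables of those constraints. Let $j_\gamma$ be its number of exceptional labels, and let
$$
w_\gamma=\prod_{\alpha\text{ exceptional}}c_{\alpha,\gamma_\alpha}\ \prod_{i\in S_\gamma}\frac{Z_{i,\gamma}}{Z_{i,*}}.
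$$
Taking connected components identifies labelings with families $\Gamma$ of polymers having disjoint supports. Expanding the product therefore writes $\pi$, or $\pi^y$, as
$$
\sum_\Gamma\nu(\Gamma)\,p_\Gamma,\qquad p_\Gamma=\bigotimes_ip_{i,\Gamma}. \tag{6}
$$
Here $p_{i,\Gamma}=p_{i,\gamma}$ if some $\gamma\in\Gamma$ covers $i$, and $p_{i,\Gamma}=p_{i,*}$ otherwise.

**Lemma 2.** *There is $\epsilon\in(0,1/4)$, depending only on $k,s,\zeta,A$, such that for every carrier, every stable system and all balanced base laws,*
$$
\sum_{\gamma\ni i}w_\gamma K^{|\gamma|}R^{6kj_\gamma}\le\zeta\qquad\text{for all }i. \tag{7}
$$
*Moreover, suppose that $\eta\le1$ and the base laws of $\pi$ are balanced. Then the display coordinates $Y_i^z$ of $Y\sim\pi_\eta$ satisfy*
$$
\Pr(\sigma_i^*Y_i^z\le B/2)\le2\zeta. \tag{8}
$$

We fix this $\epsilon$ before choosing the carrier.

### 4.2 Bits That Smoothing Erases

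Consider two wells separated by a ridge with curvature below $-1/\eta$. When the guiding variable sits on the ridge, the parameter prefers to lie on one side of it. At low temperature, the guiding variable is therefore ambiguous about the side far more often than the parameter is. A parity of suitably many coordinates amplifies this gap.

**Lemma 3.** *Fix a rational $L>1$. For each integer $\lambda\ge1$ there is a carrier with $W(x)=\lambda L\sum_{j=1}^m\cos x_j$ such that the following holds. Let $X$ have density proportional to $e^{-|x|^2/2-W(x)}$, and let $Y=X+\mathcal N(0,I/\lambda)$. Then:*

1. *$|\nabla T|$ and $\|\nabla^2T\|$ are bounded uniformly in $x$ and $\lambda$;*
2. *$\Pr(T(X)=1)=\Pr(T(X)=-1)\to1/2$ as $\lambda\to\infty$;*
3. *$\mathbb E\big[\mathbb E(T(X)\mid Y)^2\big]\to0$ as $\lambda\to\infty$.*

By the first property, the constraints contribute only $O(1)$ to the Hessian, whereas $W$ contributes $\lambda L$. This is what makes the threshold sharp.

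## 5 Theoretical Analysis

We begin with the tractable side, where only negative curvature matters. The proof is a standard two-scale argument (Grunewald et al., 2009; Bauerschmidt and Bodineau, 2019).

**Theorem 1.** *Suppose that $\eta\nabla^2f\succeq-\kappa I$ everywhere. If $\kappa<1$, then*
$$
C_P(\pi)\le\frac{\eta}{1-\kappa}+\frac{C_P(\pi_\eta)}{(1-\kappa)^2}.
$$
*If $\kappa\le1$ and the dataset is $H$-bounded, then $C_P(\pi)\le O_H(d^2)\,(\eta+C_P(\pi_\eta))$.*

*In the latter case, fix $H$ and $\eta$, and suppose that a bound $C_P(\pi_\eta)\le C$ is given. Then Entropy-MCMC, stopped at a random time, samples $\pi_\eta$ to total variation error $\delta$ in $\operatorname{poly}(d,C,1/\delta)$ gradient steps. So does Langevin Monte Carlo on $\pi$ followed by added Gaussian noise.*

For the hard side, we must show that the mixture (6) has no bottleneck after smoothing, even in regions of exponentially small probability. The first step extends Wu's (2000) entropy inequality for Poisson processes to polymers of unbounded size. Its proof examines the Lipschitz constant of an extremizer, an idea used by Caputo et al. (2025). Let $\Phi(a,b)=a\log(a/b)-a+b$.

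**Lemma 4.** *Suppose that $\sum_{\gamma\ni i}w_\gamma e^{|\gamma|}\le1/4$ for all $i$. Then for every bounded $G\ge0$,*
$$
\operatorname{Ent}_\nu G\le2\sum_\Gamma\nu(\Gamma)\sum_{\gamma\sim\Gamma}w_\gamma\,\Phi\big(G(\Gamma+\gamma),G(\Gamma)\big). \tag{9}
$$
*For every bounded real $G$,*
$$
\operatorname{Var}_\nu G\le2\sum_\Gamma\nu(\Gamma)\sum_{\gamma\sim\Gamma}w_\gamma\big(G(\Gamma+\gamma)-G(\Gamma)\big)^2. \tag{10}
$$

**Lemma 5.** *Let $q=\sum_\Gamma\nu(\Gamma)q_\Gamma$ be a mixture of products as in (6). Suppose that all site laws $q_{i,*}$ and $q_{i,\gamma}$ have positive densities and log-Sobolev constants at most $C_0$. Put $\chi_\gamma=\prod_{i\in S_\gamma}\int q_{i,\gamma}^2/q_{i,*}$. If*
$$
\sum_{\gamma\ni i}w_\gamma e^{|\gamma|}\chi_\gamma^3\le\tfrac14\qquad\text{for all }i,
$$
*then $C_{LS}(q)\le77C_0$.*

The smallness condition involves neither $C_0$ nor pointwise likelihood ratios. This matters because rare values of the guiding variable do reveal the stored bits.

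**Theorem 2 (sharp threshold).** *For every $\kappa>1$ there are constants $\eta\in(0,1]$, $H$ and $C$ with the following property. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples $\pi_\eta$ to total variation error $1/2$ on all $H$-bounded datasets satisfying*
$$
\eta\,\sup_\theta\|\nabla^2f(\theta)\|\le\kappa\qquad\text{and}\qquad C_{LS}(\pi_\eta)\le C.
$$
*The same holds for sampling $\pi$ or $\pi_{\rm joint}$.*

Theorem 1 uses the weaker functional inequality and a one-sided curvature bound. Theorem 2 grants the stronger inequality and a two-sided bound. The threshold is therefore $1$ under each of these formulations.

At the price of a larger constant $\eta M$, the promise can be made much stronger.

**Theorem 3 (nearly Gaussian smoothed posteriors).** *Let $\eta=1$. For every $\delta\in(0,1/2]$ there is $H$ with the following property. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds, with probability at least $1/4$, a point within distance $4\sqrt d$ of the maximizer of $\mathcal F$ on all $H$-bounded datasets satisfying*
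$$
\frac{1-\delta}{2}I\preceq-\nabla^2\mathcal F(y)\preceq\frac{1+\delta}{2}I\qquad\text{for all }y\in\mathbb R^d. \tag{11}
$$
*The same hardness therefore holds for each of the following tasks:*

- *finding $y$ with $|\nabla\mathcal F(y)|\le\sqrt d$;*
- *finding $y$ with $\mathcal F(y)\ge\max\mathcal F-2d$;*
- *sampling the law proportional to $e^{r\mathcal F}$, for any $r\ge1$, to total variation error $1/2$.*

These tasks cover the goals of Entropy-SGD, Entropy-SGLD and Entropy-MCMC. Integer $r$ gives the central variable of the replicated system of Baldassi et al. (2016). All proofs are in Appendix A.

## 6 Conclusion and Discussion

A well-behaved smoothed posterior guarantees efficient sampling in our model up to $\eta M=1$, and no further unless $\mathrm{NP}=\mathrm{RP}$. Up to that point, the original posterior already mixes in polynomial time. Any superpolynomial advantage of a local-entropy sampler must therefore use more than smoothness of the loss and isoperimetry of $\pi_\eta$.

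These are worst-case results with large constants, and the hard datasets are not drawn from the model. They do not contradict the experiments of Li and Zhang (2024). We have not determined the smallest value of $\eta M$ at which hardness begins under a log-concavity promise.

## A Proof of Theorems

### A.1 Lemma 1

The function $\psi=\psi_\alpha$ is smooth, positive and $4\pi A$-periodic in every coordinate. Let $r$ be its number of blocks. Choose $\rho'\in(0,\rho]$ so that the Hessians of $\log(\psi+\rho')$ and $\log\psi$ differ by at most $1/2$.

Approximate $-\log(\psi+\rho')$ by a rational trigonometric polynomial $U_\alpha$ in $C^N$, where $N\ge2$ exceeds the number of coordinates. A sufficiently close approximation gives the Hessian bound. It also makes $E=e^{-U_\alpha}-\psi-\rho'$ arbitrarily small in $C^N$, so the absolute sum of the Fourier coefficients of $E$ is arbitrarily small. Expanding in products of sines and cosines, we obtain
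$$
E=\sum_j a_j\prod_{i=1}^r\varphi_{j,i}(\theta_i),\qquad a_j\ge0,\quad|\varphi_{j,i}|\le1,\quad2^r\sum_ja_j<\rho'.
$$
Hence
$$
\rho'+E=\Big(\rho'-2^r\sum_ja_j\Big)+\sum_ja_j\Big(2^r+\prod_i\varphi_{j,i}\Big).
$$
The last bracket is the average of $\prod_i(2+\xi_i\varphi_{j,i})$ over signs $\xi\in\{\pm1\}^r$ with product $1$. This gives (3), with total coefficient at most $\rho'$. ∎

### A.2 Lemma 2

Call a site a *conflict* if two ordinary labels give it opposite values. Balance gives
$$
Z_{i,*}\ge\tfrac14(3/4)^ke^{-A},\qquad\int u_+u_-\,dp_i\le3\epsilon.
$$
At a conflict, $h_{i,\gamma}\le3^ke^Au_+u_-$. With $C_1=12\cdot4^ke^{2A}$, the ratio $Z_{i,\gamma}/Z_{i,*}$ is thus always at most $C_1$, and it is at most $C_1\epsilon$ at a conflict.

Let $\gamma$ have $c$ conflicts. Mark the conflicts and all variables of exceptional constraints. The number $\mu$ of marked sites is at most $k(c+j_\gamma)$. Define an assignment $\sigma$ by using $\sigma^*$ at marked sites, and the common value given by the labels at all other sites.

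Every constraint without a marked variable is satisfied by $\sigma$. So $\sigma$ violates at most $k\mu$ constraints and, by stability, differs from $\sigma^*$ in at most $k\mu/s$ places. Every non-reference constraint contains either a marked site or one of these places. Therefore
$$
|\gamma|\le k^2(\mu+k\mu/s),\qquad\text{so}\qquad c+j_\gamma\ge c_0|\gamma|,\quad c_0=\frac{s}{2k^4}.
$$

The *pattern* of a polymer is obtained by replacing all exceptional labels with a single symbol. It determines $c$, $j_\gamma$ and the support. A support of size $r$ is connected in a graph of degree at most $k^2$. It meets at most $kr$ constraints, each carrying one of at most $2^k+1$ symbols. Hence at most $C_2^r$ patterns have a support of size $r$ containing $i$, where $C_2=C_2(k)$.

The polymers with one such pattern contribute at most
$$
(C_1K)^r\epsilon^c(\rho R^{6k})^{j_\gamma}\le(C_1K\epsilon^{c_0})^r
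$$
to (7). The total is at most $\sum_{r\ge1}(C_1C_2K\epsilon^{c_0})^r$, which is below $\zeta$ for small $\epsilon$.

By (7), site $i$ is covered with probability at most $\zeta$. When it is uncovered, $\sigma_i^*z_i$ has density proportional to $e^{-z^2/2+g(z)}$, because $g$ is odd. The choice of $A$ and Chebyshev's inequality bound the probability in (8) by $\zeta+\zeta/2+8/B^2\le2\zeta$. ∎

### A.3 Lemma 3

The function $L\cos x+x^2/2$ has second derivative $1-L<0$ at its critical point $0$. Its minimum is therefore $L-\Delta$ for some $\Delta>0$, attained at some $x_*\in(0,\pi]$. Let
$$
J=\{x:L\cos x>L-\Delta/4\},
$$
a neighborhood of $2\pi\mathbb Z$. Fix a smooth, odd, $4\pi$-periodic function $\vartheta$ equal to $\frac\pi2\operatorname{sign}\sin(x/2)$ outside $J$. Set $t=\sin\vartheta$ and $T(x)=\prod_{j=1}^mt(x_j)$.

For independent uniform signs $\xi_j$,
$$
\prod_j\sin v_j=\mathbb E\cos\sum_j\xi_j(v_j-\pi/2).
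$$
The gradient and Hessian of this function of $v$ therefore have norm at most $1$. Thus $|\nabla T|\le\|\vartheta'\|_\infty$ and $\|\nabla^2T\|\le\|\vartheta'\|_\infty^2+\|\vartheta''\|_\infty$ for every $m$. This proves the first property.

The pairs $(X_j,Y_j)$ are independent, with common density
$$
Z_\lambda^{-1}\sqrt{\lambda/(2\pi)}\,\exp\big\{-x^2/2-\lambda[L\cos x+(x-y)^2/2]\big\},
$$
where $Z_\lambda=\int e^{-x^2/2-\lambda L\cos x}dx$. Define
$$
r_1=\Pr(X_1\in J),\qquad r_2=\mathbb E\big(t(X_1)-\mathbb E[t(X_1)\mid Y_1]\big)^2.
$$
The definition of $J$ gives $0<r_1\le\sqrt{2\pi}\,Z_\lambda^{-1}e^{-\lambda(L-\Delta/4)}$.

Choose a small $\tau>0$, independent of $\lambda$, so that the bracket in the density is at most $L-3\Delta/4$ on the two rectangles $|x\mp x_*|\le\tau$, $|y|\le\tau$. Then $t(x)=1$ on one rectangle and $t(x)=-1$ on the other. Since $(1-v)^2+(1+v)^2\ge2$ for every real $v$,
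$$
r_2\ge c\,Z_\lambda^{-1}e^{-\lambda(L-3\Delta/4)}
$$
with $c>0$ independent of $\lambda$. Hence $r_2/r_1\to\infty$. Since $r_2\le1$, also $r_1\to0$.

Take $m=\lceil(r_1r_2)^{-1/2}\rceil$. Then $mr_1\to0$ and $mr_2\to\infty$. The second property follows from a union bound and the symmetry $x_1\mapsto-x_1$. The third follows from independence:
$$
\mathbb E\big[\mathbb E(T\mid Y)^2\big]=\big(\mathbb E\,t(X_1)^2-r_2\big)^m\le(1-r_2)^m\to0.\qquad∎
$$

### A.4 Lemma 4

It suffices to treat finitely many polymers. The countable case follows by conditioning $\nu$ on using only the first $N$ polymers and letting $N\to\infty$. Also, (10) follows from (9) applied to $1+\tau G$ as $\tau\to0$.

Let $\mathcal I(G)$ be the double sum in (9). The functional $\frac12\operatorname{Ent}_\nu G-\mathcal I(G)$ is upper semicontinuous, so it has a maximizer $G$ on $\{G\ge0:\mathbb E_\nu G=1\}$. We show that $G$ is constant, so that the maximum is zero.

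**Positivity.** Since $\mathcal I(G)<\infty$, the zero set of $G$ is closed under adding polymers. In particular, $G(\emptyset)>0$. Suppose that $\Gamma\ne\emptyset$ is a minimal zero. Raise $G(\Gamma)$ to a small $\tau>0$ and renormalize. This changes the functional by
$$
(\#\Gamma-\tfrac12)\,\nu(\Gamma)\,\tau\log(1/\tau)+O(\tau)>0,
$$
a contradiction. So $G>0$.

**Stationarity.** Put $v=\log G$ and $D_\gamma(\Gamma)=v(\Gamma+\gamma)-v(\Gamma)$. The first-order condition is
$$
\tfrac12v(\Gamma)+\text{const}=\sum_{\beta\in\Gamma}D_\beta(\Gamma-\beta)+\sum_{\beta\sim\Gamma}w_\beta\big(1-e^{D_\beta(\Gamma)}\big).
$$
Subtract this equation at $\Gamma$ from the equation at $\Gamma+\gamma$. This gives
$$
\begin{aligned}
&\tfrac12D_\gamma(\Gamma)+\sum_{\beta\in\Gamma}\big[D_\gamma(\Gamma)-D_\gamma(\Gamma-\beta)\big]+\sum_{\beta\sim\Gamma+\gamma}w_\beta\big[e^{D_\beta(\Gamma)}-e^{D_\beta(\Gamma+\gamma)}\big]\\
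&\qquad=\sum_{\beta\sim\Gamma,\ S_\beta\cap S_\gamma\ne\emptyset}w_\beta\big(1-e^{D_\beta(\Gamma)}\big).
\end{aligned}\tag{12}
$$
The second square bracket has the sign of $D_\gamma(\Gamma)-D_\gamma(\Gamma+\beta)$.

**Maximum principle.** Let $\Lambda_\pm$ be the maximum of the positive part of $\pm D_\gamma(\Gamma)/|\gamma|$ over all pairs $\gamma\sim\Gamma$.

If $\Lambda_+>0$, evaluate (12) at a pair attaining it. All square brackets are nonnegative, so
$$
\tfrac12\Lambda_+\le\max_i\sum_{\beta\ni i}w_\beta\min\{1,\Lambda_-|\beta|\}\le\tfrac14\min\{1,\Lambda_-\}.
$$
Thus $\Lambda_+\le\frac12\min\{1,\Lambda_-\}$ in every case.

If $\Lambda_->0$, evaluate (12) at a pair attaining it. All square brackets are nonpositive. Using $\Lambda_+\le1$ and convexity of the exponential,
$$
\tfrac12\Lambda_-\le\max_i\sum_{\beta\ni i}w_\beta\big(e^{\Lambda_+|\beta|}-1\big)\le\tfrac14\Lambda_+.
$$
Together these bounds force $\Lambda_+=\Lambda_-=0$. Hence $G$ is constant. ∎

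### A.5 Lemma 5

**Two measures.** Let $\mu_0,\mu_1$ be positive probability densities with log-Sobolev constants at most $C_0$, and let $\chi=\int\mu_1^2/\mu_0$, so that $\chi\ge1$. For a bounded smooth $\phi$, put $G_j=\mu_j(\phi^2)$ and $\mathcal E_j=\mu_j(|\nabla\phi|^2)$. We claim that
$$
\Phi(G_1,G_0)\le C_0\,(8\mathcal E_1+120\chi^3\mathcal E_0). \tag{13}
$$
We use the following inequality of H.-B. Chen et al. (2021), valid for $v\ge0$:
$$
\mu_1(v)\log\frac{\mu_1(v)}{\chi\,\mu_0(v)}\le\operatorname{Ent}_{\mu_1}v. \tag{14}
$$
To verify it, put $\tilde\mu=v\mu_1/\mu_1(v)$. Jensen's inequality and the variational formula for entropy give
$$
\log\frac{\mu_1(v)}{\mu_0(v)}\le\int\log\frac{\mu_1}{\mu_0}\,d\tilde\mu\le\mathrm{KL}(\tilde\mu\|\mu_1)+\log\chi.
$$

Let $b=1+\log\chi$. If $G_1\ge e^{2b}G_0$, then (14) gives
$$
\Phi(G_1,G_0)\le G_1\log(G_1/G_0)\le2C_0\mathcal E_1.
$$

Otherwise, use $\Phi(x,1)\le(2+\log_+x)(\sqrt x-1)^2$, which follows from Taylor's theorem in the variable $\sqrt x$. Put $V_j=\mu_j((\phi-\mu_0\phi)^2)$. The triangle inequality gives $|\sqrt{G_j}-|\mu_0\phi||\le\sqrt{V_j}$, so
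$$
\Phi(G_1,G_0)\le4b\,(\sqrt{G_1}-\sqrt{G_0})^2\le8b\,(V_0+V_1).
$$
Apply (14) to $v=(\phi-\mu_0\phi)^2$. It shows that either $V_1\le e^{2b}V_0$ or $bV_1\le C_0\mathcal E_1$. Finally, $V_0\le C_0\mathcal E_0$ and $16be^{2b}\le16e^2\chi^3\le120\chi^3$. This proves (13).

**The mixture.** Let $G(\Gamma)=q_\Gamma(\phi^2)$ and $\mathcal E=q(|\nabla\phi|^2)$. By the chain rule for entropy and tensorization,
$$
\operatorname{Ent}_q(\phi^2)\le C_0\mathcal E+\operatorname{Ent}_\nu G.
$$
For $\gamma\sim\Gamma$, the products $q_\Gamma$ and $q_{\Gamma+\gamma}$ agree outside $S_\gamma$. Fix those outside coordinates, apply (13) on $S_\gamma$, and integrate using the joint convexity of $\Phi$. This yields
$$
\Phi\big(G(\Gamma+\gamma),G(\Gamma)\big)\le C_0\sum_{i\in S_\gamma}\Big(8\,q_{\Gamma+\gamma}(|\nabla_i\phi|^2)+120\chi_\gamma^3\,q_\Gamma(|\nabla_i\phi|^2)\Big).
$$
Multiply by $w_\gamma\nu(\Gamma)=\nu(\Gamma+\gamma)$ and sum. The first terms total at most $8C_0\mathcal E$, because the supports within a family are disjoint. The second terms total at most $30C_0\mathcal E$, by hypothesis. Lemma 4 gives $\operatorname{Ent}_\nu G\le76C_0\mathcal E$. ∎

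### A.6 Theorem 1

Let $Q=\sup_yC_P(\pi^y)$. Since $\nabla_y\pi^y(\phi)=\eta^{-1}\operatorname{Cov}_{\pi^y}(\phi,\theta)$, Cauchy–Schwarz gives
$$
|\nabla_y\pi^y(\phi)|^2\le(Q/\eta)^2\,\pi^y(|\nabla\phi|^2).
$$
The law of total variance then yields
$$
C_P(\pi)\le Q+(Q/\eta)^2C_P(\pi_\eta).
$$
If $\kappa<1$, strong log-concavity gives $Q\le\eta/(1-\kappa)$. This proves the first bound.

If $\kappa\le1$, then $\pi^y$ is log-concave. Its Poincaré constant is therefore at most a universal constant times the trace of its covariance (Kannan et al., 1995). Its relative entropy with respect to $\mathcal N(\frac y{1+\eta},\frac\eta{1+\eta}I)$ is at most $\operatorname{osc}U$. Talagrand's Gaussian transport inequality then bounds that trace by $\eta(4\operatorname{osc}U+2d)$. Thus $Q=O_H(\eta d)$, which proves the second bound.

Writing $y=\theta+\sqrt\eta\,\xi$ with independent Gaussian $\xi$ and tensorizing gives $C_P(\pi_{\rm joint})\le2C_P(\pi)+\eta$.

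For the algorithms we use a theorem of Balasubramanian et al. (2022). Let a target $\mu$ on $\mathbb R^{d'}$ have an $M'$-Lipschitz score. Run Langevin Monte Carlo from $\mu_0$ with step $h<1/(6M')$, and let $\mu_t$ be the law of its continuous interpolation. Then the relative Fisher information satisfies
$$
\frac1{Nh}\int_0^{Nh}\mathrm{FI}(\mu_t\|\mu)\,dt\le\frac{2\,\mathrm{KL}(\mu_0\|\mu)}{Nh}+8M'^2d'h.
$$
The Poincaré inequality applied to $\sqrt{d\mu_t/d\mu}$ gives $\mathrm{TV}(\mu_t,\mu)^2\le C_P(\mu)\,\mathrm{FI}(\mu_t\|\mu)/4$.

Take $\mu=\pi$ or $\mu=\pi_{\rm joint}$. Start $\theta$ from the prior, with $y=\theta+\sqrt\eta\,\xi$ in the joint case. Then $\mathrm{KL}(\mu_0\|\mu)\le\operatorname{osc}U=O_H(d)$ and $M'\le O_H(1)+2/\eta$. An inverse-polynomial $h$, a polynomial $N$ and a uniformly random stopping time give error at most $\delta$. ∎

### A.7 Theorem 2

Fix a rational $L\in(1,\kappa)$. Fix $\zeta,B,A,\epsilon$ as in Section 4.1. Use the carrier of Lemma 3 with $\eta=1/\lambda$, where $\lambda$ is a sufficiently large constant. Assume for now that the system is stable. By Lemma 3, the base laws of $\pi$ are balanced, so (7) and (8) hold.

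**Smoothness.** Each $\log\psi_\alpha$ is a smooth function of $(T(x_i),g(z_i))_{i\in\alpha}$ on a compact set, and this function does not depend on $\lambda$. Each block occurs in at most $k$ constraints. Lemmas 1 and 3 therefore give $\|\nabla^2\sum_\alpha U_\alpha\|\le C_3$, with $C_3$ independent of $\lambda$ and $n$. For large $\lambda$,
$$
\eta\|\nabla^2f\|\le L+(1+C_3)/\lambda\le\kappa.
$$

**Log-Sobolev inequality.** Smoothing (6) writes $\pi_\eta$ as a mixture with the same $\nu$ and with site laws $q_{i,\ell}=p_{i,\ell}*\mathcal N(0,\eta I)$. By (5), every $p_{i,\ell}$ is a uniformly bounded perturbation of the standard Gaussian on $\mathbb R^{m+1}$. So all $q_{i,\ell}$ have log-Sobolev constant at most some $C_0$, which depends on $\lambda$ but not on $n$.

It remains to bound $\chi_\gamma$. At most $kj_\gamma$ sites belong to exceptional constraints. Each contributes a factor of at most $R^2$, by (5).

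At any other site, both $q_{i,\gamma}$ and $q_{i,*}$ are products of an $x$-part and a $z$-part. Before smoothing, each $z$-part is a standard Gaussian reweighted by $e^{\bar\sigma g}$ for some $|\bar\sigma|\le1$. The ratio of two such densities is at most $e^{4A}$, and smoothing preserves this bound.

With $X,Y$ as in Lemma 3, each smoothed $x$-part has density
$$
\frac{\mathbb E[P(T(X))\mid Y]}{\mathbb E\,P(T(X))}
$$
with respect to the law of $Y$. Here $P$ belongs to a fixed finite set of polynomials, namely the products of at most $k$ factors $u_\pm$. In particular, $\epsilon^k\le P\le1$ on $[-1,1]$.

On $\{\pm1\}$, each $P$ agrees with an affine function. By the second and third properties in Lemma 3,
$$
\mathbb E[P(T(X))\mid Y]\longrightarrow\tfrac12\big(P(1)+P(-1)\big)\quad\text{in }L^1.
$$
The densities above thus tend to $1$ in $L^1$ while staying in $[\epsilon^k,\epsilon^{-k}]$. For large $\lambda$, the $x$-part consequently contributes a factor of at most $2$.

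Altogether,
$$
\chi_\gamma\le(2e^{4A})^{|\gamma|}R^{2kj_\gamma},\qquad\text{so}\qquad e^{|\gamma|}\chi_\gamma^3\le K^{|\gamma|}R^{6kj_\gamma}.
$$
Now (7) and Lemma 5 give $C_{LS}(\pi_\eta)\le77C_0$.

**Reduction.** Given an instance of an NP language, produce the constraint system and the dataset (4). Run the supposed sampler for its polynomial time bound. Round the display coordinates to their signs, and accept if this assignment violates fewer than $sn$ constraints. A no-instance is never accepted.

For a stable system, (8) shows that an exact sample has at most $2\zeta n\le sn/(8k)$ wrong signs in expectation. With probability at least $7/8$ it has fewer than $sn/k$ wrong signs, and is then accepted. The approximate sampler leads to acceptance with probability at least $3/8$. Repeating the whole reduction polynomially many times puts the language in RP.

A sampler for $\pi$ or $\pi_{\rm joint}$ gives one for $\pi_\eta$, by adding noise or by discarding $\theta$. ∎

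### A.8 Theorem 3

In Section 4.1, also require $\zeta\le\delta/20$. Use the carrier $m=1$, $W=0$, $T(x)=t(\omega x)$, where $\omega$ is a large integer. Here $t:\mathbb R\to[-1,1]$ is smooth, odd and $2\pi$-periodic, with $|t|=1$ on at least a fraction $1-\epsilon$ of each period. Thus $d=2n$, and the base laws of $\pi^y$ are $\mathcal N(y_i/2,I_2/2)$. Assume that the system is stable.

**Single sites.** Let $P$ be a bounded $2\pi$-periodic function with mean $\bar P$, and let $G$ be a Schwartz function. Integration by parts gives
$$
\Big|\int P(\omega x)G(x)\,dx-\bar P\int G\Big|\le\frac{4\pi\|P\|_\infty}{\omega}\int|G'|.
$$
This bound is unchanged when $G$ is translated. Apply it to Gaussian densities multiplied by centered monomials of degree at most two. For large $\omega$, we obtain the following, uniformly in $y$:

- The base laws of $\pi^y$ and of $\pi$ are balanced.
- At a site with only ordinary labels, the variance of $x_i$ and its second moment about the base mean are both within $\zeta$ of $1/2$.

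At such a site, $z_i$ is independent of $x_i$, and its potential has second derivative in $[2-\zeta,2+\zeta]$. The Brascamp–Lieb and Cramér–Rao inequalities put its variance within $\zeta$ of $1/2$. Its second moment about the base mean is at most $e^{2A}/2$. Consequently,
$$
\|\operatorname{Cov}(p_{i,*})-I_2/2\|\le\zeta.
$$
Using (5) at sites with exceptional labels, we also find that both $p_{i,*}$ and $p_{i,\gamma}$ have second moment about $y_i/2$ at most $M_\gamma:=2e^{2A}R^{j_\gamma}$. By (7),
$$
\sum_{\gamma\ni i}w_\gamma|\gamma|M_\gamma\le\zeta.
$$

**Curvature.** Apply the law of total covariance to (6). The matrix $\mathbb E_\nu\operatorname{Cov}(p_\Gamma)$ is block diagonal. Its $i$th block differs from $I_2/2$ in norm by at most $\zeta+\sum_{\gamma\ni i}w_\gamma M_\gamma\le2\zeta$.

For a unit vector $v$, let $G(\Gamma)=p_\Gamma(\langle v,\theta\rangle)$. Then
$$
\big(G(\Gamma+\gamma)-G(\Gamma)\big)^2\le4|\gamma|M_\gamma\sum_{i\in S_\gamma}|v_i|^2,
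$$
so (10) gives $\operatorname{Var}_\nu G\le8\zeta$. Hence $\|\operatorname{Cov}(\pi^y)-I/2\|\le10\zeta\le\delta/2$ for every $y$. Since $-\nabla^2\mathcal F(y)=I-\operatorname{Cov}(\pi^y)$, this proves (11).

**Reduction.** Let $y^*$ maximize $\mathcal F$. Since $-\mathcal F$ is $\frac14$-strongly convex, $Y\sim\pi_\eta$ satisfies $\mathbb E|Y-y^*|^2\le4d$. For any fixed $y$ with $|y-y^*|\le4\sqrt d$, it follows that $\mathbb E|Y-y|^2\le40d=80n$.

If $\sigma_i^*y_i^z\le0$, then either $\sigma_i^*Y_i^z\le B/2$ or $|Y_i^z-y_i^z|\ge B/2$. Taking expectations and using (8), the number of wrong signs of $y$ is at most
$$
2\zeta n+320n/B^2\le3\zeta n<sn/k.
$$
Thus $y$ passes the acceptance test of Appendix A.7, which a no-instance never passes. Finding such a point with probability $1/4$ would give $\mathrm{NP}=\mathrm{RP}$.

Finally, by strong concavity, each of the conditions $|\nabla\mathcal F(y)|\le\sqrt d$ and $\mathcal F(y)\ge\mathcal F(y^*)-2d$ implies $|y-y^*|\le4\sqrt d$. For $r\ge1$, the law proportional to $e^{r\mathcal F}$ has second moment about $y^*$ at most $4d$, so it gives this ball probability at least $3/4$. A sampler with total variation error $1/2$ would hit the ball with probability at least $1/4$. ∎
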